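# Making uncertainty local in multi-agent MILPs: Nearly tight bounds for convex reformulations of a packing constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized schemes for uncertain multi-agent Mixed Integer Linear Programs (MILPs) are designed for a few deterministic coupling constraints, so uncertainty in a shared resource must first be moved into the local constraints. We determine how much of the resource this wastes in the worst case. We consider a packing constraint (nonnegative coefficients and variables) enforced on $N$ samples, with $m$ agents of equal size and $n$ variables in total. We allow every reformulation made of convex local sets and $p$ deterministic coupling constraints. The least factor by which the resource must shrink is $\min\{m,\sqrt n,\lceil\min(n,N)/p\rceil\}$, up to a polylogarithmic factor. This formula holds up to a constant if $N\le n$ or $p\le\sqrt n$, and it is exact if each agent has at least $N$ variables. In particular, with one variable per agent and $N\ge m$, the epigraphic reformulation can lose a factor $m$, a better single coupling constraint loses at most $\sqrt m$, and $\sqrt m$ coupling constraints improve on this by at most a constant.

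**Keywords:** Multi-agent MILP, uncertain coupling constraints, scenario aggregation, Tverberg's theorem.

## 1. Introduction

We study cooperative agents that draw on a common resource, when the amount consumed by each decision is uncertain and known only through data. Examples are loads connected to the same feeder and services sharing a communication link. What limits such a system is the peak of the total consumption, which can be much smaller than the sum of the individual peaks.

Large MILPs with shared resources can be handled by dual decomposition with constraint tightening, see Vujanic et al. (2016) and Falsone et al. (2019). The tightening and the suboptimality bounds grow with the number $p$ of coupling constraints. Falsone et al. (2020) provide probabilistic feasibility guarantees for this approach when the local constraints are uncertain, and Manieri et al. (2023) treat private data-sets. In both works the coupling constraints are deterministic. Imposing an uncertain one on every sample would make $p$ as large as the data-set.

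Footnote 1 of Falsone et al. (2020) states that this restriction entails no loss of generality, because an epigraphic reformulation moves the uncertainty into the local constraints. That reformulation restores the form of the problem, but it charges each agent for its own peak, and hence shrinks the feasible set. Is this loss unavoidable, and how much of it can be recovered with more coupling constraints?

The closest results come from robust optimization. Chassein and Goerigk (2016) replace $N$ scenarios with $p$ averages and show that, for powers of two, the factor $N/p$ is tight for their scheme. Goerigk and Khosravi (2022) optimize the aggregated scenarios and obtain the worst-case guarantee $\lceil N/p\rceil$. This guarantee deteriorates as data are added, and neither work considers reformulations with auxiliary local variables. Bertsimas et al. (2023) bound the gap between a coupled uncertainty set and a constraint-wise one, without a budget on the coupling constraints.

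Our aim is to find the worst-case loss of the best convex reformulation of order $p$ of a sampled packing constraint. The results cover the following aspects.

*Better reformulations:* scenario-dependent allowances in the epigraphic constraints give a loss of at most $\sqrt n$ with one coupling constraint. A hashing construction gives $\lceil n/p\rceil$ times a polylogarithmic factor with $p$ of them. Both are linear and apply to every nonnegative data-set.

*Fundamental limits:* no convex reformulation improves on the best of these constructions and scenario grouping by more than a polylogarithmic factor in the worst case. When each agent has at least $N$ variables, Tverberg's theorem shows that grouping is exactly optimal.

*Integer variables and violations:* the lower bounds extend to bounded mixed-integer reformulations once these are convexified and tightened a priori for dual decomposition. If a fraction $\varepsilon$ of the samples may be violated, the worst loss over systems of all sizes is exactly $1/\varepsilon$ for every fixed $p$.

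## 2. Multi-agent MILP with an uncertain coupling constraint

Each of $m$ agents has a decision vector $x_i\in\mathbb R^d_+$, a cost $c_i^\top x_i$ and a mixed-integer local set $X_i$. We set $n=md$ and stack the decisions in $x\in\mathbb R^n_+$. Under the uncertainty realization $\delta$, agent $i$ consumes $a_i(\delta)^\top x_i$ of a unit resource, where $a_i(\delta)\in\mathbb R^d_+$. Given samples $\delta^{(1)},\dots,\delta^{(N)}$, we write $a_{ij}=a_i(\delta^{(j)})$ and consider

$$
\begin{aligned}
\min_{x_1,\dots,x_m}\quad&\sum_{i=1}^m c_i^\top x_i\\
\text{subject to:}\quad&\sum_{i=1}^m a_{ij}^\top x_i\le1,\quad j=1,\dots,N,\\
&x_i\in X_i,\quad i=1,\dots,m.
\end{aligned}\tag{1}
$$

Several resources with positive, possibly uncertain, capacities are covered by normalizing the sampled rows and letting $N$ count all of them.

Let $A\in\mathbb R_+^{N\times n}$ be the matrix of the sampled constraints. We index its columns by $v$, denote by $I_i$ the columns of agent $i$, and write $\mathbf 1_T$ for the indicator vector of a set $T$. Define

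$$L(x)=\max_j\,(Ax)_j,\qquad K=\{x\in\mathbb R^n_+:L(x)\le1\}.$$

The peak load $L$ is monotone, subadditive and positively homogeneous on $\mathbb R^n_+$.

A *local formulation of order $p$* is a set

$$F=\Big\{x:\ \exists\,y_1,\dots,y_m\in\mathbb R^p\ \text{ with }\ (x_i,y_i)\in Z_i\ \ \forall i,\quad\sum_{i=1}^m y_i\le b\Big\},\tag{2}$$

where $b\in\mathbb R^p$ and each $Z_i\subseteq\mathbb R^d_+\times\mathbb R^p$ is convex. The sets $Z_i$ may depend on the entire data-set and may be described through any number of further local variables. A formulation of smaller order is also one of order $p$.

We say that $F$ has *loss at most* $\kappa\ge1$ if

$$K\subseteq F\subseteq\kappa K.\tag{3}$$

Then $F/\kappa$ is a local formulation lying between $K/\kappa$ and $K$. Used in place of the coupling constraints in (1), it is safe on all samples and retains every decision that would be feasible with resource $1/\kappa$.

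The auxiliary variables require no additional data. The proof of Theorem 1 in Falsone et al. (2020) covers every point that satisfies the sampled linear constraints and does not use their separability. It therefore applies to (1) in the original variables, with the resource constraint counted among the uncertain ones.

The epigraphic reformulation is

$$a_{ij}^\top x_i\le y_i\quad\forall i,j,\qquad\sum_i y_i\le\kappa.\tag{4}$$

If $d=1$ and $A$ is the $m\times m$ identity, then $K$ contains the all-ones vector, so (4) satisfies (3) only if $\kappa\ge m$.

To separate the defects of a particular reformulation from those of locality itself, we study

$$\kappa^\star(m,d,N,p)=\sup_{A\in\mathbb R_+^{N\times n}}\ \inf\{\kappa\ge1:\text{some local formulation of order }p\text{ satisfies (3)}\}.$$

Section 3 bounds this quantity from above and Section 4 from below.

## 3. Local formulations with worst-case guarantees

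We first recall scenario grouping, which is the idea behind Chassein and Goerigk (2016) and Corollary 7 of Goerigk and Khosravi (2022). Split the samples into at most $p$ groups $G_k$ of size at most $\lceil N/p\rceil$ and impose

$$a_{ij}^\top x_i\le y_{ik}\quad(j\in G_k),\qquad\sum_i y_{ik}\le\kappa.$$

These constraints imply $L(x)\le\kappa$. For $x\in K$, the choice $y_{ik}=\max_{j\in G_k}a_{ij}^\top x_i$ satisfies $y_{ik}\le1$ and $\sum_i y_{ik}\le\sum_{j\in G_k}(Ax)_j\le|G_k|$. Hence

$$\kappa^\star\le\min\{m,\lceil N/p\rceil\}.\tag{5}$$

The sample size required by Falsone et al. (2020) exceeds the number of continuous variables divided by the violation level. For large systems and small $p$, the bound (5) is then just $m$. We describe two constructions that can do better. Variables with a zero column can be left unconstrained, and the arguments use only the total number of remaining variables, so we assume that $A$ has no zero column.

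The first construction gives each agent a free allowance in each scenario. For a probability vector $w\in\mathbb R^N$ let $q_v=\sum_j w_jA_{jv}^2$, and choose $w$ to maximize $\sum_v\ln q_v$. Replace (4) with

$$a_{ij}^\top x_i\le\gamma_{ij}+y_i\quad\forall i,j,\qquad\sum_i y_i\le\frac{\sqrt n}{2},\qquad\text{where }\ \gamma_{ij}=\frac1{2\sqrt n}\sum_{v\in I_i}\frac{A_{jv}^2}{q_v}.\tag{6}$$

This formulation has the same size as (4), and once $w$ is known each agent needs only its own coefficients. The weights define an axis-aligned John ellipsoid, a device used by Goemans et al. (2009) to approximate submodular functions.

The second construction sells capacity in bundles of variables. Suppose that a list of at most $p$ subsets of $\{1,\dots,n\}$, called bundles, covers all variables. Define

$$\phi(x)=\min\Big\{L\Big(\sum_v\sum_{B\ni v}\theta_{vB}\mathbf 1_B\Big):\ \theta\ge0,\ \ \sum_{B\ni v}\theta_{vB}=x_v\ \ \forall v\Big\}.\tag{7}$$

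Then $\phi\ge L$, and $\phi$ is subadditive and positively homogeneous.

The set $\{\phi\le\kappa\}$ is a polyhedral local formulation of order $p$. Agent $i$ holds the variables $\theta_{vB}$ with $v\in I_i$. Agent 1 also holds variables $t_B\ge0$ subject to $L(\sum_Bt_B\mathbf 1_B)\le\kappa$, and therefore needs the sampled coefficients summed over each bundle. The coupling constraints are $\sum_{v\in B}\theta_{vB}-t_B\le0$.

We generate the bundles by repeated hashing, as in the Count-Min sketch of Cormode and Muthukrishnan (2005). The analysis uses the scaling of Lozanovskii (1969) and the exponential potential of online load balancing (Aspnes et al. (1997)). Its main point is that a choice among several bundles makes one list work for all $x\in K$ simultaneously.

**Theorem 1** *There is an absolute constant $C$ such that, for every $A\in\mathbb R_+^{N\times n}$ and $p\ge1$:*

*(a) formulation (6), of order one, has loss at most $\sqrt n$;*

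*(b) some polyhedral local formulation of order $p$ has loss at most $C\lceil n/p\rceil\ln^5(2nN)$.*

**Proof** (a) At the maximizing $w$ all $q_v$ are positive. The derivative toward the $j$-th unit vector is nonpositive, which gives $\sum_vA_{jv}^2/q_v\le n$. Thus $\sum_i\gamma_{ij}\le\sqrt n/2$, and (6) implies $L(x)\le\sqrt n$.

Conversely, let $x\in K$ and set $y_i=\frac{\sqrt n}2\sum_{v\in I_i}q_vx_v^2$. The local constraints in (6) follow from

$$A_{jv}x_v\le\frac{A_{jv}^2}{2\sqrt n\,q_v}+\frac{\sqrt n}2q_vx_v^2.$$

The coupling constraint holds because, by nonnegativity,

$$\sum_vq_vx_v^2=\sum_jw_j\sum_v(A_{jv}x_v)^2\le\sum_jw_j(Ax)_j^2\le1.$$

(b) We may assume $p\le n$. Let $\ell=\lceil\log_2(2n)\rceil$. If $p<6\ell^2$, the claim follows from (a), since $\sqrt n\le6\ell^2n/p$. Otherwise set

$$W=\Big\lfloor\frac p{6\ell^2}\Big\rfloor,\qquad\sigma=\frac{6n}W,\qquad\text{so that}\quad36\ell^2\le\sigma\le72\ell^2\,\frac np.$$

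*Scaling.* Rescale the variables so that every column of $A$ has largest entry one. Then $K\subseteq[0,1]^n$, and $1\le L(\mathbf 1_T)\le|T|$ for nonempty $T$. Let $z$ maximize $\sum_v\ln z_v$ over $K$. First-order optimality and homogeneity give

$$\sum_v\frac{x_v}{z_v}\le nL(x)\qquad\text{for all }x\ge0.\tag{8}$$

Taking unit vectors shows that $1/n\le z_v\le1$. We can therefore split the variables into at most $\ell$ bands, on each of which $z$ varies by a factor of at most two.

*Bundles.* Draw independent uniform labels $h_k(v)\in\{1,\dots,W\}$ for every variable $v$ and $k=1,\dots,6\ell$. A bundle is specified by a band, an index $k$ and a label. It consists of the variables of that band whose $k$-th label is the given one. There are at most $6\ell^2W\le p$ bundles, and $v$ belongs to $6\ell$ of them, denoted $B_k(v)$.

Each bundle size is binomial with mean at most $\sigma/6$. By the Chernoff bound, the probability that some bundle has more than $\sigma$ elements is at most $n2^{-\sigma}<1/6$.

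*Serving half of a set.* Fix a nonempty set $T$ of variables and condition on all labels outside $T$. Process the elements of $T$ in increasing order, maintaining a vector $g$, initially zero, and the quantities

$$\Psi=\sum_j\exp\big((Ag)_j/\sigma\big),\qquad\omega_j=\frac{\exp((Ag)_j/\sigma)}{\Psi},\qquad u=A^\top\omega.$$

When $v$ is processed, look for the first $k$ such that

$$u^\top\mathbf 1_{B_k(v)\setminus T}\le\frac4{Wz_v}.\tag{9}$$

If there is one, assign $v$ to $B_k(v)$ and add $\mathbf 1_{B_k(v)\setminus T}$ to $g$. Otherwise skip $v$.

The vector $u$ used for $v$ depends only on the labels outside $T$ and those of the earlier elements. Since $u^\top z=\omega^\top Az\le1$, the entries of $u$ in the band of $v$ sum to at most $2/z_v$. Given the past, the left-hand sides of (9) are thus independent over $k$, with mean at most $2/(Wz_v)$. By Markov's inequality, $v$ is skipped with conditional probability at most $2^{-6\ell}$.

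It follows that at least half of $T$ is skipped with probability at most $2^{|T|}2^{-3\ell|T|}$. The sum of this bound over all nonempty $T$ is at most

$$\sum_{t\ge1}(2n)^t(2n)^{-3t}\le\frac13.$$

We can therefore fix labels such that all bundles have size at most $\sigma$ and, for every nonempty $T$, the set $T'\subseteq T$ of assigned elements satisfies $|T'|>|T|/2$.

*Load of the assignment.* Each assignment increases every $(Ag)_j/\sigma$ by at most one. Since $e^t\le1+2t$ on $[0,1]$, (9) shows that assigning $v$ increases $\ln\Psi$ by at most $8/(\sigma Wz_v)$. By (8), the final vector $g$ satisfies

$$L(g)\le\sigma\ln\Psi\le\sigma\ln N+\frac{8n}WL(\mathbf 1_T)\le\sigma(\ln N+2)L(\mathbf 1_T).$$

The vector $g$ omits the parts of the assigned bundles that lie in $T$. Each variable belongs to $6\ell$ bundles, and at most $\sigma$ variables are assigned to each bundle. The omitted parts thus sum to at most $6\ell\sigma\mathbf 1_T$, and

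$$\phi(\mathbf 1_{T'})\le M\,L(\mathbf 1_T),\qquad M=\sigma(\ln N+2+6\ell).$$

*Arbitrary decisions.* Repeat the argument on $T\setminus T'$, and so on. At most $\ell$ rounds exhaust $T$, so $\phi(\mathbf 1_T)\le\ell M\,L(\mathbf 1_T)$ for every $T$.

For $x\in K$ let $T(t)=\{v:x_v>t\}$. Then $x=\int_0^1\mathbf 1_{T(t)}\,dt$ is a finite nonnegative combination of indicator vectors, and $L(\mathbf 1_{T(t)})\le\min\{n,1/t\}$. Therefore

$$\phi(x)\le\ell M(1+\ln n)=:\kappa.$$

The set $\{\phi\le\kappa\}$ satisfies (3), and $\kappa\le C(n/p)\ln^5(2nN)$. ■

## 4. Limits of local formulations

We now show that general convex local sets cannot do much better. The first step is to prove that, on finitely many decisions, every safe formulation behaves like a system of allowances and prices, with one price vector for each scenario.

**Lemma 2** *Let $F\subseteq\kappa K$ be a local formulation of order $p$, and let $\mathcal T\subseteq F$ be a finite set containing $0$. There exist $\pi_j\in\mathbb R^p_+$, $\gamma_{ij}\ge0$ and $y_i(x)\in\mathbb R^p$ such that, for all $i$, $j$ and $x\in\mathcal T$,*

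$$0\le a_{ij}^\top x_i\le\gamma_{ij}+\pi_j^\top y_i(x),\qquad\sum_iy_i(x)=0,\qquad\sum_i\gamma_{ij}\le\kappa.\tag{10}$$

**Proof** For each $x\in\mathcal T$ choose vectors $\hat y_i(x)$ as in (2). Let $Z_i'\subseteq Z_i$ be the convex hull of the points $(x_i,\hat y_i(x))$, $x\in\mathcal T$. For every $j$, the linear program

$$\max\Big\{\sum_ia_{ij}^\top x_i:\ (x_i,y_i)\in Z_i',\ \ \sum_iy_i\le b\Big\}$$

is feasible and has value at most $\kappa$. By duality there are $\pi_j\ge0$ and numbers $\eta_{ij}$ with

$$a_{ij}^\top x_i\le\eta_{ij}+\pi_j^\top\hat y_i(x)\quad(x\in\mathcal T),\qquad\sum_i\eta_{ij}+\pi_j^\top b\le\kappa.$$

Increase each $\hat y_1(x)$ until $\sum_i\hat y_i(x)=b$, which preserves these inequalities. Then $\gamma_{ij}=\eta_{ij}+\pi_j^\top\hat y_i(0)$ and $y_i(x)=\hat y_i(x)-\hat y_i(0)$ satisfy (10). The inequality for $x=0$ gives $\gamma_{ij}\ge0$. ■

Suppose first that each agent can choose its consumption separately in each scenario. The coupling constraints must then certify that the agents load disjoint sets of scenarios, much as in the set disjointness problem of Alon et al. (1999). We use the theorem of Tverberg (1966): any list of at least $(r-1)p+1$ points in an affine space of dimension $p-1$ can be partitioned into $r$ parts whose convex hulls have a common point.

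**Theorem 3** *Let $d\ge N$, and let $a_{ij}$ be the $j$-th unit vector of $\mathbb R^d$ for every $i$. Every local formulation of order $p$ with $K\cap\{0,1\}^n\subseteq F\subseteq\kappa K$ satisfies $\kappa\ge\min\{m,\lceil N/p\rceil\}$.*

**Proof** Let $r=\min\{m,\lceil N/p\rceil\}$, so that $N\ge(r-1)p+1$. Apply Lemma 2 with $\mathcal T=K\cap\{0,1\}^n$. Replace $\gamma_{rj}$ and $y_r(x)$ with the corresponding sums over $i\ge r$. Since $\gamma_{ij}+\pi_j^\top y_i(x)\ge0$, the relations (10) now hold for agents $1,\dots,r$ alone.

Suppose $\pi_j=0$ for some $j$. Testing the decision in which only agent $i$ is active and loads only scenario $j$ gives $\gamma_{ij}\ge1$ for each $i\le r$. Hence $\kappa\ge r$.

Otherwise, apply Tverberg's theorem to the points $\pi_j/\|\pi_j\|_1$ of the unit simplex. We obtain a partition $J_1,\dots,J_r$ of the scenarios, a vector $\zeta$, and weights $\omega_j\ge0$ with $\Omega=\sum_j\omega_j>0$, such that

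$$\sum_{j\in J_k}\omega_j\pi_j=\zeta,\qquad k=1,\dots,r.$$

For $t=1,\dots,r$, let $x^t$ be the decision with $x_i^t=\mathbf 1_{J_{i+t}}$ for $i\le r$ (indices modulo $r$) and all other agents inactive. Each scenario is loaded once, so $x^t\in\mathcal T$.

Multiply the local inequality in (10) for $x^t$ by $\omega_j$, and sum over $j\in J_{i+t}$ and $i\le r$. This gives

$$\Omega\le\sum_{i\le r}\sum_{j\in J_{i+t}}\omega_j\gamma_{ij}+\zeta^\top\sum_{i\le r}y_i(x^t)=\sum_{i\le r}\sum_{j\in J_{i+t}}\omega_j\gamma_{ij}.$$

As $t$ varies, each pair $(i,j)$ occurs exactly once. Hence $r\Omega\le\sum_j\omega_j\sum_{i\le r}\gamma_{ij}\le\kappa\Omega$. ■

In data-driven problems $d$ is usually much smaller than $N$, and the agents cannot reproduce a Tverberg partition. We then use random data. Set

$$r=\Big\lfloor\frac1{800}\min\Big\{m,\sqrt n,\frac np,\frac Np\Big\}\Big\rfloor\tag{11}$$

and suppose $r\ge1$. Form $\lfloor m/r\rfloor$ disjoint teams of $r$ agents. For each team and each of the $d$ local coordinates, call the corresponding $r$ variables a *block*. The number $s=d\lfloor m/r\rfloor$ of blocks satisfies

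$$s\ge\frac n{2r}\ge r,\qquad s\ge d.$$

A scenario selects one variable in each block, independently and uniformly. The selected variables have coefficient one and all others have coefficient zero.

The proof below combines the counting of low-rank sign patterns, as in Alon et al. (1985), with the symmetrization argument of Vapnik and Chervonenkis (1971). It relies on the bound of Warren (1968): $k\ge\nu$ real polynomials of degree at most two in $\nu$ variables have at most $(8ek/\nu)^\nu$ sign patterns without zero entries. We have not optimized the constants.

**Theorem 4** *Suppose that $r\ge1$ in (11), and draw $N$ independent scenarios as above. With probability at least $1-3e^{-N/25}$, every local formulation of order $p$ with $K\cap\{0,1\}^n\subseteq F\subseteq\kappa K$ satisfies $\kappa>r/64$. This includes formulations chosen after seeing the data.*

**Proof** Call $(j,v)$ a *hit* if $A_{jv}=1$. There are $H=sN$ hits, one in each cell $\{j\}\times Q$, where $Q$ is a block.

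Let $R_j$ be the largest number of hits of scenario $j$ owned by a set of at most $r/32$ agents. Let $\mathcal P$ be the family of sets

$$P=\{(j,v):v\text{ lies in a block},\ \pi_j^\top u_v>1/2\},\qquad\pi_j,u_v\in\mathbb R^p,\tag{12}$$

that contain at most $r/32$ pairs of each cell. This finite family does not depend on the data. Consider the events

$$\mathcal E_1=\Big\{\sum_jR_j\ge H/2\Big\},\qquad\mathcal E_2=\{\text{some }P\in\mathcal P\text{ contains at least }H/2\text{ hits}\}.$$

*A formulation with $\kappa\le r/64$ forces one of these events.* Apply Lemma 2 with $\mathcal T=K\cap\{0,1\}^n$, which contains $\mathbf 1_Q$ for every block $Q$. For $v\in Q$ owned by agent $i$, set $u_v=y_i(\mathbf 1_Q)$, and define $P$ by (12).

For fixed $j$ and $Q$, the numbers $\gamma_{ij}+\pi_j^\top y_i(\mathbf 1_Q)$ are nonnegative and sum over $i$ to at most $\kappa$. The variables of $Q$ have distinct owners and $\gamma_{ij}\ge0$. Hence $P$ contains at most $2\kappa\le r/32$ pairs of each cell, and $P\in\mathcal P$.

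If a hit $(j,v)$ is not in $P$, then (10) shows that its owner has $\gamma_{ij}\ge1/2$. For each $j$ there are at most $2\kappa\le r/32$ such agents. Thus $P$ misses at most $\sum_jR_j$ hits, and $\mathcal E_1$ or $\mathcal E_2$ occurs.

*Probability of $\mathcal E_1$.* For an agent $i$ in a team, its number $\xi_{ij}$ of hits in scenario $j$ is binomial with parameters $d$ and $1/r$. By the Cauchy–Schwarz inequality,

$$\mathbb E R_j^2\le\frac r{32}\sum_i\mathbb E\,\xi_{ij}^2\le\frac r{32}\,s\Big(1+\frac dr\Big)\le\frac{s^2}{16}.$$

The variables $R_j/s$ are therefore independent, lie in $[0,1]$ and have mean at most $1/4$. Hoeffding's inequality gives $\mathbb P(\mathcal E_1)\le e^{-N/8}$.

*Probability of $\mathcal E_2$.* Draw a second, independent data-set. A fixed $P\in\mathcal P$ contains on average at most $H/32$ of its hits, hence at most $H/16$ with probability at least $1/2$. So $\mathbb P(\mathcal E_2)$ is at most twice the probability that some $P\in\mathcal P$ contains at least $7H/16$ more hits of the first data-set than of the second.

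Exchange the two hits in each cell independently with probability $1/2$. This preserves the joint distribution. Given the $2H$ hits and a set $P$, the difference of the two counts is a sum of $H$ independent symmetric terms in $[-1,1]$. By Hoeffding's inequality it reaches $7H/16$ with probability at most $e^{-49H/512}$.

The restriction of $P$ to these hits is determined by the signs of $2H$ quadratic polynomials $\pi_j^\top u_v-1/2$ in $\nu=(n+N)p$ variables. Multiplying all $u_v$ by a factor slightly below one removes zero values without changing $P$. Moreover, by (11),

$$\frac H\nu\ge\frac{nN}{2r(n+N)p}\ge\frac{\min(n,N)}{4rp}\ge200.$$

Warren's bound therefore leaves at most $(16eH/\nu)^\nu\le e^{0.046H}$ restrictions. Here we used that $\ln(16et)/t$ is decreasing for $t\ge200$ and is below $0.046$ at $t=200$. Consequently

$$\mathbb P(\mathcal E_2)\le2e^{(0.046-49/512)H}\le2e^{-N/25}.$$

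Adding the two probabilities concludes the proof. ■

We can now state the main result.

**Theorem 5** *Let $n=md$ and $\Phi=\min\{m,\sqrt n,\lceil\min(n,N)/p\rceil\}$. There are absolute constants $c,C>0$ such that, for all positive integers $m,d,N,p$,*

$$c\,\Phi\le\kappa^\star(m,d,N,p)\le C\,\Phi\ln^5(2nN).$$

*If $N\le n$ or $p\le\max\{\sqrt n,d\}$, then $\kappa^\star\le\Phi$. If $d\ge N$, then $\kappa^\star=\Phi=\min\{m,\lceil N/p\rceil\}$.*

**Proof** With $r$ as in (11), we have $\Phi\le800(r+1)$. If $r=0$, the lower bound follows from $\kappa^\star\ge1$. If $r\ge1$, then $N\ge800$, the probability in Theorem 4 is positive, and $\kappa^\star\ge r/64$.

The general upper bound combines (5) and Theorem 1. If $N\le n$ or $p\le\max\{\sqrt n,d\}$, then $\Phi=\min\{m,\sqrt n,\lceil N/p\rceil\}$, so (5) and Theorem 1(a) give $\kappa^\star\le\Phi$. If $d\ge N$, then $n\ge N$ and $\sqrt n\ge\min\{m,N\}$, and the last claim follows from (5) and Theorem 3. ■

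It is natural to ask whether auxiliary integer variables avoid these limits. As a matter of representation they do. Introduce integers $t_{ij}\in[0,m]$ with $t_{ij}\ge m\,a_{ij}^\top x_i$, and integer slacks $t_{0j}\in[0,2m]$ held by agent 1. The equations $\sum_{i=0}^mt_{ij}=2m$ define a set between $K$ and $2K$. By the classical device of reading them as digits in a base larger than $m^2+2m$, they merge into one equation, that is, two coupling constraints.

The feasibility guarantee of Vujanic et al. (2016), however, requires a solution of the convexified and tightened program. For that program the limits apply again. This holds even for the smaller tightening given by the sum of the $p$ largest ranges, as in Falsone et al. (2020), when the ranges are taken over the full local sets.

**Proposition 6** *Let $F$ be as in (2), but with each $Z_i$ a projection of a nonempty bounded mixed-integer polyhedral set. Let $\rho_k$ be at least the sum of the $\min\{m,p\}$ largest among the ranges of $y_{ik}$ over $Z_i$. Let $F_\rho$ be the local formulation with sets $\operatorname{conv}Z_i$ and resource vector $b-\rho$. If $F\subseteq\kappa K$, then $F_\rho\subseteq\kappa K$. In particular, the bounds of Theorems 3 and 4 hold for $\kappa$ whenever $F_\rho\supseteq K\cap\{0,1\}^n$.*

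**Proof** Each $\operatorname{conv}Z_i$ is a polytope with vertices in $Z_i$. Consider a vertex of the intersection of their product with the $p$ inequalities $\sum_iy_i\le b-\rho$. It lies in a face of the product of dimension at most $p$. Hence all but at most $p$ of its components $(x_i,y_i)$ belong to $Z_i$.

Replace each exceptional component with a random point of $Z_i$ having that component as its mean. The sum $\sum_iy_i$ increases by at most $\rho$, so the resulting decision always lies in $F$. Thus $F_\rho\subseteq\operatorname{conv}F\subseteq\kappa K$. ■

Finally, one may tolerate violations on some samples. Say that a local formulation $F\supseteq K$ has *$\varepsilon$-loss at most $\kappa$* if each $x\in F$ has $(Ax)_j>\kappa$ for at most $\varepsilon N$ indices $j$, which may depend on $x$. By Markov's inequality, the single averaged constraint $\frac1N\sum_j(Ax)_j\le1$ has $\varepsilon$-loss at most $1/\varepsilon$. For large systems no fixed number of coupling constraints improves on it.

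**Proposition 7** *For every $p\ge1$, $\varepsilon\in(0,1)$ and $1\le\kappa<1/\varepsilon$, there is an instance with $d=1$ in which no local formulation of order $p$ has $\varepsilon$-loss at most $\kappa$.*

**Proof** Choose positive integers $k<r$ with $\varepsilon<k/r<1/\kappa$, and then $N$ with $Nk/r-p>\varepsilon N$. Take $N$ disjoint teams $S_1,\dots,S_N$ of $r$ agents. Scenario $j$ gives coefficient $1/k$ to the agents in $S_j$ and zero to all others.

Let $F\supseteq K$ be a local formulation of order $p$. Every binary decision with $k$ active agents in each team lies in $K$. Fix vectors $y_i$ as in (2) for each such decision, and draw one of these decisions uniformly. Let $y_i^1$ and $y_i^0$ be the conditional means of $y_i$ given $x_i=1$ and $x_i=0$. By convexity, $(1,y_i^1)$ and $(0,y_i^0)$ belong to $Z_i$.

Taking expectations in the coupling constraints shows that the polytope

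$$\Big\{t\in[0,1]^N:\ \sum_j\sum_{i\in S_j}\big(t_jy_i^1+(1-t_j)y_i^0\big)\le b\Big\}$$

contains the vector with all entries $k/r$. A vertex maximizing $\sum_jt_j$ has at most $p$ fractional entries, so at least $Nk/r-p>\varepsilon N$ of its entries equal one. The decision $x_i=t_j$, $i\in S_j$, belongs to $F$ and has load $r/k>\kappa$ in each of these scenarios. ■

## 5. Conclusions

Moving the uncertainty of a packing constraint into convex local constraints has an unavoidable worst-case cost. We determined it up to a polylogarithmic factor for all numbers of agents, variables, samples and coupling constraints, and exactly when each agent has at least $N$ variables.

The answer has a simple practical reading. When agents are numerous and small, the allowances (6) reduce the worst-case loss of the epigraphic reformulation from $m$ to $\sqrt n$ without enlarging the program. When also $N\ge n$, further coupling constraints gain at most a constant factor until their number exceeds $\sqrt n$.

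These are worst-case statements about formulations, and structured data may allow much smaller losses. They do not describe individual runs of algorithms with adaptive tightening. It remains open whether the polylogarithmic factor in Theorem 5 can be removed, and how the $\varepsilon$-loss depends on the size of a finite system.

## References

N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *26th Symposium on Foundations of Computer Science*, pages 277–280, 1985.

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147, 1999.

J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3):486–504, 1997.

D. Bertsimas, L. Na, B. Stellato, and I. Wang. The benefit of uncertainty coupling in robust and adaptive robust optimization. arXiv:2302.10369, 2023.

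A. Chassein and M. Goerigk. On scenario aggregation to approximate robust optimization problems. arXiv:1611.09754, 2016.

G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

A. Falsone, K. Margellos, and M. Prandini. A decentralized approach to multi-agent MILPs: finite-time feasibility and performance guarantees. *Automatica*, 103:141–150, 2019.

A. Falsone, F. Molinari, and M. Prandini. Uncertain multi-agent MILPs: A data-driven decentralized solution with probabilistic feasibility guarantees. In *2nd Conference on Learning for Dynamics and Control*, PMLR 120:1000–1009, 2020.

M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *20th ACM-SIAM Symposium on Discrete Algorithms*, pages 535–544, 2009.

M. Goerigk and M. Khosravi. Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499, 2022.

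G. Ya. Lozanovskii. On some Banach lattices. *Siberian Mathematical Journal*, 10:419–431, 1969.

L. Manieri, A. Falsone, and M. Prandini. Probabilistic feasibility in data-driven multi-agent non-convex optimization. *Annual Reviews in Control*, 56:100925, 2023.

H. Tverberg. A generalization of Radon's theorem. *Journal of the London Mathematical Society*, 41:123–128, 1966.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, and M. Morari. A decomposition method for large scale MILPs, with performance guarantees and a power system application. *Automatica*, 67:144–156, 2016.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.
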